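\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xf}{\mathcal{X}_{\mathrm{free}}}
\newcommand{\Xg}{\mathcal{X}_{\mathrm{goal}}}
\newcommand{\Xo}{\mathcal{X}_{\mathrm{obs}}}
\newcommand{\xin}{x_{\mathrm{init}}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Lines}{\mathcal{L}}
\newcommand{\Dy}{\mathcal{D}}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\side}{side}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\avg}{avg}

\title{Sampling-based Motion Planning without Clearance:\\ How Many Neighbors Are Needed?}
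\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic roadmap with $n$ samples and a fixed connection radius tests order $n$ neighbors per sample, while PRM$^*$ tests order $\log n$. Karaman and Frazzoli showed that this saving does not affect the limiting cost, provided that near-optimal paths keep a positive distance from the obstacles. This paper determines the price of removing that hypothesis, for uniform samples and Euclidean path length. In every dimension $d\ge2$, a free space is constructed in which 99\% of all pairs of points see each other, the optimal path is a straight segment, and the cost returned with any fixed radius converges to the optimum. In this space PRM$^*$ almost surely finds no path at all for all large $n$, and neither does any radius or $k$-nearest rule with up to $\exp(\sqrt{\log n}/\log\log n)$ neighbors. The example is then shown to be nearly the worst possible. In every free space that has the initial state in its interior, a radius giving $\exp(\sqrt{\log n}\,\log\log n)$ neighbors yields the same limiting cost as a small fixed radius. The threshold for radius rules is therefore $\exp((\log n)^{1/2+o(1)})$ neighbors. The analysis connects roadmap planners with the Kakeya needle problem and with velocity averaging in kinetic theory.
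\end{abstract}

\section{Introduction}

A sampling-based planner learns about its environment only by asking whether points and segments are collision-free. It can therefore be run on a free space of any shape, however intricate. The guarantees for the most efficient planners are less general. They require solution paths with positive \emph{clearance}, that is, at a positive distance from the obstacles. This paper asks whether that requirement comes from the proofs or from the algorithms.

\subsection{Roadmaps and Their Connection Radius}

The simplified probabilistic roadmap, sPRM, joins all mutually visible samples that are within a fixed distance of each other \citep{KKL98}. \citet{KF11} showed that the radius can be reduced to order $(\log n/n)^{1/d}$ while the cost still converges almost surely to the optimum. The resulting algorithm is PRM$^*$. Subsequent work lowered the constant in the radius \citep{JSCP15,SSH18}. \citet{SK20} showed that a bounded mean degree gives paths within a constant factor of optimal, if the two query points use a larger radius. All of these results assume clearance. Once the radius falls below the clearance, the obstacles play no further role, and the roadmap near the path is an ordinary random geometric graph.

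\subsection{Planning without Clearance}

For a fixed radius no such assumption is needed. \citet{LK04} analyzed the roadmap with a fixed local planner in measure-theoretic terms, and what matters there is that a random polygon solves the problem with positive probability. Similarly, \citet{HLK06} attribute the practical success of roadmaps to the volumes of visibility sets.

One might expect PRM$^*$ to inherit this generality. If long collision-free segments have positive measure, then so do their short pieces, and the Lebesgue density theorem provides a narrow tube in which nearly all lines are free. However, a path with short edges must change lines at each of its many vertices, and a single wall along which few directions are free will stop it. The question is thus how few free directions there can be along an entire wall when nearly all lines through the wall are free.

This is a question of Kakeya type. The construction below uses iterated zigzags and Venetian blinds, which are classical \citep[see][]{F86}. The closest antecedent is the work of \citet{CC19}, in which a line or curve is moved continuously through arbitrarily small area after a small part of it is deleted at each instant. Lemma~\ref{lem:curve} can be viewed as a quantitative point--line dual of this phenomenon. The opposite bound starts from the $L^2$ averaging lemma of \citet{GLPS88}, which is related to the high--low inequality of incidence geometry. It also uses repeated rescaling to thin bundles of lines, an idea central to the incidence lower bounds of \citet{CPZ24}. Those bounds are planar and lose an arbitrarily small power of the scale. Here a connectivity statement is needed, in all dimensions and with an explicit subpolynomial loss.

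\subsection{Statement of Contributions}

Write $\lambda_n=nr_n^d$, where $r_n$ is the connection radius. Up to a constant, $\lambda_n$ is the number of neighbors tested per sample. The results concern uniform samples, Euclidean length, and an initial state in the interior of the free space. They are summarized in Table~\ref{tab}.

First, the optimality theorems for PRM$^*$ and $k$-nearest PRM$^*$ cannot be extended to all the problems that sPRM solves optimally. In one fixed environment, both algorithms eventually fail to return any path, and so does every such rule with up to $\exp(\sqrt{\log n}/\log\log n)$ neighbors (Theorem~\ref{thm:neg}). This exceeds every power of $\log n$. For a prescribed large $n$, the failure occurs already among finitely many boxes (Theorem~\ref{thm:poly}).

Second, $\lambda_n\ge\exp(\gamma\sqrt{\log n}\,\log\log n)$, with any $\gamma>0$, is enough to match the limiting cost of a small fixed radius in every free space (Theorem~\ref{thm:pos}). Hence the exponent $1/2$ is sharp in every dimension. No earlier bound of either kind appears to be known for shrinking radii without clearance.

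\begin{table}[htb]
\centering
\caption{Does the cost converge almost surely to the optimum $c^*$ in all problems of the given class? The cost $c^\circ$ is the limit for a small fixed radius (Definition~\ref{def:thick} and Theorem~\ref{thm:pos}). The middle column follows from \citet{KF11}.}
\label{tab}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
Neighbors per sample, $\lambda_n$ & Problems with clearance & Problems with $c^\circ=c^*$\\
\hline\hline
order $\log n$ (PRM$^*$) & Yes & No (Theorem~\ref{thm:neg})\\
$\exp(\sqrt{\log n}/\log\log n)$ & Yes & No (Theorem~\ref{thm:neg})\\
$\exp(\gamma\sqrt{\log n}\,\log\log n)$ & Yes & Yes (Theorem~\ref{thm:pos})\\
order $n$ (sPRM) & Yes & Yes\\
\hline
\end{tabular}
\end{table}

\subsection{Paper Organization}

Section~\ref{sec:prelim} formulates the problem, and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:analysis} constructs the example and states the converse. Section~\ref{sec:concl} lists what remains open. Notation and the longer proofs are in the Appendix.

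\section{Preliminary Material}\label{sec:prelim}

\subsection{Problem Formulation}

The setting is that of \citet{KF11}. Let $\X=(0,1)^d$ with $d\ge2$. The obstacle region $\Xo$ is such that $\X\setminus\Xo$ is open, and $\Xf$ is the closure of $\X\setminus\Xo$. The goal region $\Xg$ is a nonempty open subset of $\Xf$. Throughout, the initial state $\xin$ lies in the interior of $\Xf$, and $r_{\mathrm{init}}>0$ is its distance to the complement of $\Xf$.

A path is feasible if it joins $\xin$ to the closure of $\Xg$ within $\Xf$. Its cost is its length, and $c^*$ is the optimal cost. The problem \emph{has clearance} if $c^*$ is the infimum of the lengths of feasible paths contained in the interior of $\Xf$.

\begin{definition}[Thick polygons]\label{def:thick}
A polygon $(x_0,\dots,x_k)$ is \emph{thick} if every neighborhood of it in $\R^{d(k+1)}$ contains a set of positive measure of collision-free polygons $(y_0,\dots,y_k)$ with $y_k\in\Xg$. Let $c^\circ\in[0,\infty]$ be the infimum of the lengths of thick polygons with $x_0=\xin$.
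\end{definition}

Since $\Xf$ is closed, $c^*\le c^\circ$. Equality holds if the problem has clearance, because a sufficiently fine polygon inscribed in an interior path is thick.

\subsection{Functions of Bounded Variation}

Let $\TV(g)$ be the total variation of $g:\R^m\to\R$, and $\TV(g;Y)$ its variation in the interior of a cube $Y$. Two standard facts are used \citep[Theorems 3.44 and 5.34]{AFP00}.

\begin{lemma}\label{lem:bv}
Let $g$ be an integrable function of bounded variation on $\R^m$. With $C$ depending only on $m$:
\begin{itemize}
\item[(i)] for every cube $Y$, $\int_Y\avg_{a'\in Y}|g(a)-g(a')|\,da\le C\side(Y)\TV(g;Y)$;
\item[(ii)] for every $\Lambda>0$, $g$ is $\Lambda$-Lipschitz outside a set of measure at most $C\TV(g)/\Lambda$.
\end{itemize}
\end{lemma}

\section{Algorithms}\label{sec:alg}

The vertices of every roadmap are $\xin$ and the first $n$ terms of one sequence of independent uniform samples from $\Xf$.

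\paragraph{Radius roadmaps:} Two vertices are joined if their distance is at most $r_n$ and the segment between them lies in $\Xf$. A constant $r_n$ gives sPRM. Taking $\lambda_n=nr_n^d$ to be a suitable multiple of $\log n$ gives PRM$^*$.

\paragraph{$k$-nearest roadmaps:} Two vertices are joined if one is among the $k$ nearest neighbors of the other and the segment between them lies in $\Xf$. Taking $k$ to be a suitable multiple of $\log n$ gives $k$-nearest PRM$^*$.

\medskip
A roadmap \emph{succeeds} if it connects $\xin$ to a vertex in $\Xg$. The length of the shortest such connection is $Y_n$, with $Y_n=\infty$ on failure.

\section{Analysis}\label{sec:analysis}

\subsection{Loss of Completeness}

Let $\lambda^-(n)=\exp(\sqrt{\log n}/\log\log n)$. A roadmap on $n$ samples is called \emph{sparse} if it is a radius roadmap with $nr_n^d\le\lambda^-(n)$, or a $k$-nearest roadmap with $k\le\lambda^-(n)$.

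\begin{theorem}[Failure of sparse roadmaps]\label{thm:neg}
For every $d\ge2$ and $\epsilon>0$ there is a path planning problem, with a ball as goal region, such that:
\begin{itemize}
\item[(i)] two independent uniform points of $\X$ are joined by a collision-free segment with probability at least $1-\epsilon$;
\item[(ii)] the optimal path is a straight segment, $c^\circ=c^*$, and sPRM with any fixed radius satisfies $Y_n\to c^*$ almost surely;
\item[(iii)] almost surely, for all large $n$, no sparse roadmap succeeds.
\end{itemize}
\end{theorem}

No feasible path in this problem has positive clearance, so the theorems of \citet{KF11} are not contradicted. Part (ii) does show that a remark in their Section 4.1, that uniform sampling cannot solve such problems, fails for general obstacles. The example has infinitely many obstacles, but finitely many suffice for any one $n$.

\begin{theorem}[Finitely many boxes]\label{thm:poly}
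For every $d\ge2$, $\epsilon>0$ and $r_0>0$ there is an integer $n_0$ with the following property. For every large $n$ there is a problem, whose obstacle is a finite union of rotated boxes, in which (i) holds and the optimal path is a straight segment with positive clearance. In this problem, sPRM with radius $r_0$ and $n_0$ samples succeeds with probability at least $1-\epsilon$, while the probability that some sparse roadmap on $n$ samples succeeds is at most $n^{-2}$.
\end{theorem}

The construction is planar and rests on two lemmas. The line $x=a+vt$ in the $(t,x)$-plane is identified with the pair $(a,v)$. Let $\pi_v(t,x)=x-vt$, and let
\[
\Lines(Z,V)=\{(a,v): v\in V,\ a\in\pi_v(Z)\}
\]
be the set of lines with slope in $V$ that meet $Z$. The first lemma gives a curve whose edges each admit only a tiny interval of slopes, although most lines are admitted wherever they approach it.

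\begin{lemma}[A curve that sorts lines by slope]\label{lem:curve}
Let $T\ge1$, $V_0=[-T,T]$, $0<\delta\le1/4$, $J\ge1$ an integer, $h=16^{-J}$, and $t_0\in\R$. There is a polygonal curve $\Gamma$ with $8^J$ edges, from $(t_0,-1)$ to $(t_0,2)$, inside the strip $|t-t_0|\le2^{1-J}$. Each edge $e$ has an interval $V(e)\subset V_0$ of length $2T(1-\delta)^J$ such that, with $U_e$ the closed $2h$-neighborhood of $e$,
\[
\Big|\bigcup_e\Lines\big(U_e,V_0\setminus V(e)\big)\Big|\le CT^2\,(J\delta^2+2^{-J}).
\]
\end{lemma}

\begin{proof}
Encode the displacement $(\tau,\xi)$ of a directed segment $e$ by the affine function $g_e(v)=\xi-v\tau$. Then $|\pi_v(e)|=|g_e(v)|$, and concatenation of segments corresponds to addition of functions.

Generation $0$ consists of $2^J$ equal pieces of the segment from $(t_0,-1)$ to $(t_0,2)$, each with interval $V_0$. Suppose that $e$ has interval $V(e)=[\alpha,\beta]$ of length $w$, on which $g_e>0$. Write
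\[
g_e=g^-+g^+,\qquad g^-(v)=g_e(\beta)\frac{v-\alpha}{w},\qquad g^+(v)=g_e(\alpha)\frac{\beta-v}{w}.
\]
Replace $e$ by four consecutive children with functions $g^-/2$, $g^+/2$, $g^-/2$, $g^+/2$. The first and third receive the interval $[\alpha+\delta w,\beta]$, and the others receive $[\alpha,\beta-\delta w]$. Each child thus gives up the slopes to which it is nearly parallel. Intervals in generation $i$ have length $w_i=2T(1-\delta)^i$. Let $\Gamma$ be generation $J$.

For a child $f$ of $e$, put $A(f)=\max_{V(e)}g_f$ and $Z(f)=V(e)\setminus V(f)$. The sum of $\int_{V(e)}g_e$ over a generation starts at $6T$ and does not increase. Hence, for $i\ge1$,
\begin{equation}\label{eq:flux}
\sum_{f\text{ in generation }i}A(f)\,w_{i-1}\le12T.
\end{equation}

Fix $f$ in generation $i\ge1$. The values of $g_f$ at the ends of $V(f)$ are $A(f)$ and $\delta A(f)$. So two children of $f$ have $A=A(f)/2$, and the other two, called \emph{short}, have $A=\delta A(f)/2$. Every point of a child differs from a point of $f$ by a multiple in $[-1,1]$ of the displacement of a short child.

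The function of a short descendant $q$ generations below $f$ vanishes at a point of $V(f)$. Its slope has absolute value at most
\[
\frac{2^{-q}\delta A(f)}{w_{i+q-1}}\le\Big(\frac23\Big)^q\frac{\delta A(f)}{w_{i-1}}.
\]
On $Z(f)$ this function is therefore bounded by $(2/3)^q\delta A(f)$, while $|g_f|\le\delta A(f)$ there. Summing over $q\ge1$ shows that, for $v\in Z(f)$, all descendants of $f$ project under $\pi_v$ into one interval of length $5\delta A(f)$. Passing to $2h$-neighborhoods adds at most $6Th$ to this length.

For an edge $e$ of $\Gamma$, the set $V_0\setminus V(e)$ is the union of the sets $Z(f)$ over $e$ and its ancestors. By \eqref{eq:flux}, the measure to be bounded is at most
\[
\sum_{i=1}^J\ \sum_{f\text{ in generation }i}\delta w_{i-1}\big(5\delta A(f)+6Th\big)\le60TJ\delta^2+CT^28^Jh.
\]

Finally, the $t$-displacement of a segment is minus the slope of its function. An edge $f$ of generation $1$ is within $A(f)/w_0\le\frac34 2^{-J}$ of the line $t=t_0$. By the slope bound, its descendants move at most $2\delta A(f)/w_0$ further.
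\end{proof}

The second lemma turns an interval of admitted slopes into actual obstacles. It is the classical Venetian blind construction \citep[cf.][]{F86}, and a proof of the version needed is included.

\begin{lemma}[Direction filter]\label{lem:filter}
Let $U\subset\R^2$ be compact and convex, $V$ a compact interval of positive length, $3V$ the concentric open interval of three times its length, and $\epsilon>0$. There is a finite union $O$ of closed rectangles in the $\epsilon$-neighborhood of $U$ with $|O|<\epsilon$ and $|\Lines(O,V)|<\epsilon$, whose interior meets every segment in $U$ of length at least $\epsilon$ that is vertical or has slope outside $3V$.
\end{lemma}

\begin{proof}
Invertible linear maps act on slopes by fractional linear maps. They change lengths, and the sizes of projections along the slopes concerned, by bounded factors. Choose one that sends $V$ to $[0,1]$ and a point of $3V\setminus V$ to $\infty$. The segments to be met now have length at least some $\epsilon'>0$, and slopes in a compact subset of $(-\infty,0)$.

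Let $\Sigma_0$ be the intersection of $U$ with finitely many horizontal lines, spaced so closely that $\Sigma_0$ meets the middle third of each of these segments. Let $E$ be the length of $\Sigma_0$, and $p$ a large integer. Suppose that $\Sigma_i$ consists of segments of slope $i/p$. Cut them into short pieces, and replace each piece by the segment of slope $(i+1)/p$ with the same left endpoint and the same horizontal extent. Call the result $\Sigma_{i+1}$.

A line of negative slope that meets a piece also meets its replacement. If the pieces are short enough, the meeting point moves by less than $\epsilon'/3$ in total. So $\Sigma_p$ meets all the required segments, and it lies as close to $U$ as desired.

For $v\in[i/p,(i+1)/p]$ one has $|\pi_v(\Sigma_i)|\le E/p$. Since $\Sigma_i$ is a finite union of segments, some neighborhood of it has projections of size at most $2E/p$ for all these $v$. Choose the later pieces so short that $\Sigma_p$ stays in this neighborhood. Then $|\pi_v(\Sigma_p)|\le2E/p$ for all $v\in[0,1]$. Take $p$ large, undo the linear map, and enclose each segment in the interior of a sufficiently thin rectangle.
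\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Fix $T\ge\max\{1,4/\epsilon\}$. For each $j\ge j_0$, with $j_0$ large, let $\Gamma_j$ be the curve of Lemma~\ref{lem:curve} for
\[
J=2^j,\qquad\delta=2^{-j/2}j^{-3/4},\qquad t_0=\tfrac12-2^{-j},\qquad h=h_j=16^{-J}.
\]
For each edge $e$, apply Lemma~\ref{lem:filter} to the closed $h_j$-neighborhood of $e$ and the interval $V(e)$, with tolerance $h_j^{10}$. Let $O_j$ be the union of these filters. It has area at most $h_j^9$ and lies in the strip $|t-t_0|\le3\cdot2^{-J}$.

A line with slope in $V_0$ that meets the filter of $e$ either has slope in $V(e)$ or belongs to $\Lines(U_e,V_0\setminus V(e))$. Hence
\begin{equation}\label{eq:blocked}
|\Lines(O_j,V_0)|\le CT^2j^{-3/2}.
\end{equation}
Let $O=\bigcup_jO_j$. Let $\Xo$ consist of the points of $\X$ whose first two coordinates lie in the closed set $O\cup\{t=1/2\}$. Then $\Xf$ contains $\X\setminus(O\times\R^{d-2})$, avoids the interior of $O\times\R^{d-2}$, and has volume at least $1/2$. Slopes in $\R^d$ will refer to the projection on the first two coordinates.

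\emph{Parts (i) and (ii).} By \eqref{eq:blocked}, $|\Lines(O,V_0)|<\min\{\epsilon/2,1/100\}$ if $j_0$ is large. The line through two uniform points has slope outside $V_0$ with probability at most $2/T$, and its parameters $(a,v)$ have density at most $1$. This gives (i).

Choose a density point $(a,v)$ of the set of lines that miss $O$, with $|a-1/2|\le1/10$ and $|v|\le1/10$. Lift this line to $\R^d$ by setting the other coordinates equal to $1/2$. Let $\xin$ be its point with $t=1/5$, and $\Xg$ the open ball of radius $1/20$ around its point with $t=4/5$. The shortest segment from $\xin$ to this ball is thick, so its length equals both $c^*$ and $c^\circ$. The convergence of sPRM is a special case of Theorem~\ref{thm:pos} below, whose proof does not use the present one.

\emph{Part (iii).} Given a large $n$, take the largest $j$ with $h:=h_j\ge n^{-1/(2d)}$. Then $h^4<n^{-1/d}$, and $2^j$ is of order $\log n$. Put $r=(C_1\lambda^-(n)/n)^{1/d}$, where $C_1\ge1$ is a large constant, and let $w$ be the length of the intervals $V(e)$ on $\Gamma_j$. Since $w\le2T\exp(-2^{j/2}j^{-3/4})$,
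\[
h^4\le r\le h\,n^{-1/(3d)}\qquad\text{and}\qquad w\,nr^d\to0 .
\]
Let $Z$ be the set of points within $h/2$ of $\Gamma_j\times\R^{d-2}$.

It is first shown that, except with probability $o(n^{-2})$, every edge of a sparse roadmap that meets $Z$ has length at most $r$. Only $k$-nearest roadmaps need an argument. Tile $\X$ by equal cubes of diameter between $r/8$ and $r/4$. Every tile within distance $r$ of $Z$ is at least half free, because $|O_j|\le h^9=o(r^2)$. For $C_1$ large, the Chernoff bound shows that all these tiles contain more than $\lambda^-(n)+1$ samples, except with probability $o(n^{-2})$. If a segment $[x,y]$ longer than $r$ meets $Z$, then the open ball of radius $\|x-y\|$ around either endpoint contains such a tile. So neither endpoint is among the $k$ nearest neighbors of the other.

Now let $p\in Z$, and let $[p,q]$ be a free segment of length at most $r$. Its projection lies in the $h$-neighborhood of the edge $e$ of $\Gamma_j$ nearest to the projection of $p$. By Lemma~\ref{lem:filter}, it has slope in $3V(e)$ or length less than $h^{10}$. The possible points $q$ therefore have volume at most
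\[
C(wr^d+h^{20}r^{d-2})\le Cwr^d.
\]

A simple roadmap path from $\xin$ to $\Xg$ must cross $\Gamma_j\times\R^{d-2}$. With $\ell=\lfloor n^{1/(3d)}/4\rfloor$, its next $\ell+1$ vertices are distinct samples in $Z$, joined by free segments of length at most $r$. The expected number of such sequences is at most $n(Cw\,nr^d)^\ell\le n2^{-\ell}$. So some sparse roadmap succeeds with probability at most $n^{-2}$, and the Borel--Cantelli lemma gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Keep only the set $O_j$ associated with $n$ above, and place $\xin$ and $\Xg$ as before on a line that misses $O_j$. The optimal segment has positive clearance because $O_j$ is compact. Part (i) and the bound $n^{-2}$ are proved exactly as above.

Let $r'=\min\{r_0,1/20\}$. Place balls of radius $r'/50$ along the line, from $\xin$ to the center of $\Xg$, with spacing between $r'/4$ and $r'/2$. For some $n_0$ independent of $n$, the first $n_0$ samples visit all these balls with probability at least $1-\epsilon/2$. Segments between consecutive balls are shorter than $r_0$ and have slope in $V_0$, and those starting at $\xin$ do not reach the obstacles. By \eqref{eq:blocked}, the probability that two of the $n_0$ samples span a line of $\Lines(O_j,V_0)$ tends to $0$ as $n\to\infty$.
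\end{proof}

\subsection{Asymptotic Optimality}

The next theorem shows that no environment is much worse than the one just constructed.

\begin{theorem}[Convergence in every free space]\label{thm:pos}
Consider any path planning problem with $\xin$ in the interior of $\Xf$, and the radius roadmaps with radii $r_n$.
\begin{itemize}
\item[(i)] Almost surely, $Y_n\ge c^\circ$ for every $n$ with $r_n<r_{\mathrm{init}}$.
\item[(ii)] If $nr_n^d\ge\exp(\gamma\sqrt{\log n}\,\log\log n)$ for some $\gamma>0$ and all large $n$, then almost surely $\limsup_{n\to\infty}Y_n\le c^\circ$.
\end{itemize}
\end{theorem}

In particular, $c^\circ$ is the limiting cost of sPRM for every fixed radius below $r_{\mathrm{init}}$. It is also the limiting cost for every sequence $r_n\to0$ that satisfies (ii).

The proof, in Appendix~\ref{app:pos}, reduces the theorem to a deterministic statement about lines. Let $m=d-1$ and $Q_0=[-\frac12,\frac12]^m$. Write points as $(t,x)\in\R\times\R^m$, and identify $(a,v)\in\R^m\times\R^m$ with the line $x=a+tv$, which has \emph{velocity} $v$. Let $\dens(A;S)=|A\cap S|/|S|$.

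\begin{proposition}[Propagation along short segments]\label{prop:main}
For all $\delta\in(0,1)$ and $\alpha>0$ there are $\epsilon>0$ and $N_0$, depending also on $d$, for which the following holds. Let $N\ge N_0$ be an integer, and set
\[
h_0=2^{-N},\qquad J=\frac1{8h_0},\qquad H_j=[8jh_0,(8j+1)h_0)\times\R^m,\qquad\nu=\exp(-\alpha\sqrt N\log N).
\]
Let $G$ be a measurable set of lines with $|(Q_0\times Q_0)\setminus G|\le\epsilon$. Let $A\subset\R^d$ be measurable, and assume the following closure rule for $0\le j<J$:
\begin{quote}
every point of $H_{j+1}$ that is joined by lines of $G$ to a subset of $A\cap H_j$ of volume at least $\nu h_0^d$ belongs to $A$.
\end{quote}
Then
\[
\dens\big(A;H_J\cap(\R\times Q_0)\big)\ge\dens\big(A;H_0\cap(\R\times Q_0)\big)-\delta.
\]
\end{proposition}

A single step can lose a proportion of order $\nu$, and the number of steps is far larger than $1/\nu$. The content of the proposition is that these losses cannot accumulate. Its proof is in Appendix~\ref{app:prop}.

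\subsection{Computational Complexity}

In a fixed environment, a radius roadmap with $r_n\to0$ makes $\Theta(n\lambda_n)$ collision tests in expectation. Call a sequence of radii \emph{universal} if $Y_n\to c^*$ almost surely in every problem with $c^\circ=c^*$. Theorems~\ref{thm:neg} and~\ref{thm:pos} give the following.

\begin{corollary}
Every universal sequence has $\lambda_n>\lambda^-(n)$ for all large $n$, and there is a universal sequence with $n\exp((\log n)^{1/2+o(1)})$ expected collision tests. In particular, $\lambda_n=\exp((\log n)^a)$ is universal for $a>1/2$ and is not universal for $a<1/2$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

The logarithmic degree of PRM$^*$ depends on clearance. Without it, a radius roadmap needs $\exp((\log n)^{1/2+o(1)})$ neighbors per sample to match a small fixed radius, and this many suffice in every free space with an interior initial state.

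The exponents in the two bounds differ by a factor of order $(\log\log n)^2$, so the case $\lambda_n=\exp(\sqrt{\log n})$ is not decided. The positive result has been proved only for radius rules and path length. The negative result does not cover RRG or RRT$^*$, whose extension step can produce long edges when it enters an unexplored region.

\appendix
\section*{Appendix}

\section{Notation}

Lebesgue measure is written $|\cdot|$, $\avg$ denotes a mean value, and $\Ball(x,\rho)$ is a Euclidean ball. Dyadic cubes are half-open. In Appendix~\ref{app:prop}, distances between points are taken in the maximum norm, the constants $C$ depend only on $d$ and $\delta$, and $N$ is large in terms of $d$, $\delta$ and $\alpha$.

\section{Proof of Theorem~\ref{thm:pos} (Convergence in every free space)}\label{app:pos}

\subsection{Outline of the proof}

Part (i) holds because samples avoid null sets. For part (ii), $Y_n$ is bounded by a deterministic cost-to-go that allows only moves into sets large enough to contain a sample. Proposition~\ref{prop:main} then carries a bound on this cost backward along the edges of a thick polygon.

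\subsection{The lower bound}

Let $P_k$ be the set of collision-free polygons $(y_1,\dots,y_k)$ that end in $\Xg$. The points of $P_k$ having a neighborhood that meets $P_k$ in a null set themselves form a null set. Almost surely, no tuple of distinct samples is such a point, for any $k$. If moreover $\|y_1-\xin\|<r_{\mathrm{init}}$, then all segments near $[\xin,y_1]$ are free. Hence every simple roadmap path from $\xin$ to $\Xg$ is thick, which proves (i).

\subsection{A deterministic cost-to-go}

Decreasing $r_n$ can only increase $Y_n$, so assume that equality holds in the hypothesis of (ii). Assume also that $c^\circ<\infty$. Let $\vartheta=5\log n/n$. Define Borel functions $U_i$, depending on $n$, by $U_0=0$ on $\Xg$, $U_0=\infty$ elsewhere, and
\begin{align*}
\mathcal N_i(x,c)&=\{y:\ \|x-y\|\le r_n,\ [x,y]\subset\Xf,\ \|x-y\|+U_i(y)\le c\},\\
U_{i+1}(x)&=\min\big\{U_i(x),\ \inf\{c\in\R:|\mathcal N_i(x,c)|\ge\vartheta\}\big\}.
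\end{align*}
The infimum is attained when it is finite.

Let $x$ be a vertex and $i<n$, with $U_{i+1}(x)<U_i(x)$. Given $x$, the set $\mathcal N_i(x,U_{i+1}(x))$ contains no other sample with probability at most $(1-\vartheta)^{n-1}=O(n^{-5})$. By the union bound and the Borel--Cantelli lemma, almost surely all these sets contain samples for all large $n$. Induction on $i$ then joins each vertex $x$ to $\Xg$ by a roadmap path of length at most $U_i(x)$, whenever this is finite. It remains to show that $\limsup_nU_n(\xin)\le c^\circ$.

\subsection{Propagation along a polygon}

Let $W=\{(x,y):[x,y]\subset\Xf\}$, and fix $0<\zeta<r_{\mathrm{init}}/3$. Almost every point of $W$ is a density point of $W$. Perturbing a thick polygon therefore gives distinct points $y_0,\dots,y_k$ such that $\|y_0-\xin\|<\zeta$, $y_k\in\Xg$, the polygon is shorter than $c^\circ+\zeta$, and each $(y_i,y_{i+1})$ is a density point of $W$.

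Let $\ell_i$ be the length of the part from $y_i$ to $y_k$, and let $n_i=(k-i)\lfloor n/(k+1)\rfloor$. The claim is that, for each $i$ and every $c>\ell_i$,
\begin{equation}\label{eq:claim}
\lim_{\rho\to0}\ \liminf_{n\to\infty}\ \dens\big(\{U_{n_i}\le c\};\Ball(y_i,\rho)\big)=1.
\end{equation}
Balls may equivalently be replaced by cubes centered at $y_i$. The claim is clear for $i=k$. Assume it for $i+1$, and fix $c'>\ell_{i+1}$ and $\delta\in(0,1)$. Let $\epsilon$ be given by Proposition~\ref{prop:main} for $\alpha=\gamma/2$.

Choose orthonormal coordinates with $y_{i+1}=0$ and $y_i=(\ell,0)$. For $|z|\le\rho/2$, let $T_z(t,x)=(z+\ell t,\rho x)$. Let $G$ be the set of lines in $Q_0\times Q_0$ whose image under $T_z$ is collision-free between the first coordinates $-\rho$ and $\ell+\rho$.

On the image of any other line of $Q_0\times Q_0$, two points with first coordinates in $[-2\rho,-\rho]$ and $[\ell+\rho,\ell+2\rho]$ form a pair outside $W$. These pairs lie within $C\rho$ of $(y_{i+1},y_i)$, and they have measure at least $\rho^{2d}|(Q_0\times Q_0)\setminus G|$. By the density property, $|(Q_0\times Q_0)\setminus G|\le\epsilon$ for all small $\rho$, uniformly in $z$.

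Fix such a $\rho$, small enough that $q:=\sqrt{1+m\rho^2/\ell^2}\le10/9$. Choose $h_0=2^{-N}$ in the interval $(r_n/(20\ell),r_n/(10\ell)]$, and put
\[
A=\bigcup_{j=0}^J\big\{(t,x)\in H_j:\ U_{n_{i+1}+j}(T_z(t,x))\le c'+q\ell t\big\}.
\]
Consider a segment of a line of $G$ between consecutive layers, with endpoints at times $t<t'$. Its image is free and has length at most $q\ell(t'-t)\le r_n$. For large $n$ one has $N\le\log n$, so a set of volume $\nu h_0^d$ is mapped to a set of volume $\ell\rho^m\nu h_0^d\ge\vartheta$. By the definition of $U_{i+1}$, the set $A$ satisfies the closure rule. Also $J\le n_i-n_{i+1}$ for large $n$.

Apply Proposition~\ref{prop:main} and average over $z$. Let $Q$ and $Q'$ be the cubes of side $\rho$ centered at $y_i$ and $y_{i+1}$. As $n\to\infty$,
\[
\dens\big(\{U_{n_i}\le c'+q\ell(1+h_0)\};Q\big)\ge\dens\big(\{U_{n_{i+1}}\le c'\};Q'\big)-\delta-o(1).
\]
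Let $\rho\to0$, so that $q\to1$. Since $\delta$ and $c'>\ell_{i+1}$ are arbitrary, \eqref{eq:claim} follows.

\subsection{Connecting the initial state}

By \eqref{eq:claim} with $i=0$, there is $\rho<\zeta$ such that $\{U_{n_0}\le c^\circ+\zeta\}$ fills half of $\Ball(y_0,\rho)$ for all large $n$. This set therefore fills a fixed proportion of some ball of radius $r_n/8$ centered in $\Ball(y_0,\rho)$.

Join that ball to $\xin$ by a straight chain of balls of the same radius, with centers at most $r_n/4$ apart. At most $8\zeta/r_n+1\le n-n_0$ steps are needed, each of length at most $r_n/2$. The chain lies in the free ball $\Ball(\xin,3\zeta)$, and $r_n^d/\vartheta\to\infty$. Hence $U_n(\xin)\le c^\circ+5\zeta+r_n$ for large $n$. Since $\zeta$ is arbitrary, (ii) is proved. \qed

\section{Proof of Proposition~\ref{prop:main} (Propagation along short segments)}\label{app:prop}

\subsection{Outline of the proof}

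Suppose that the density of $A$ drops along a bundle of nearly parallel lines, few of which are blocked. The blocked lines must then concentrate where $A$ ends. By velocity averaging, this forces their indicator function to oscillate over some range of scales. The same estimate bounds the area of the boundary of $A$, after a modification, by a power of $N$.

Narrowing the velocities by a power of $N$ makes most of this boundary look flat. The bundle can then be split into disjoint thinner bundles that have the same average drop and involve only finer scales. Each splitting uses a fixed amount of the total oscillation, which is initially $O(\sqrt{\epsilon N})$. On the other hand, the value of $\nu$ allows order $\alpha\sqrt N$ splittings. For small $\epsilon$ this is a contradiction.

\subsection{Bundles and their energy}

Let $\Lambda=2^b$ be the power of two in $[N^{10},2N^{10})$, and let $K=\lceil\alpha\sqrt N/(200m)\rceil$. For large $N$,
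\begin{equation}\label{eq:nu}
w\ge\Lambda^{-8K-6}\quad\Longrightarrow\quad\nu\le\frac{w^m}{2\Lambda}\quad\text{and}\quad wh_0\ge\Lambda2^{-2N}.
\end{equation}

A \emph{bundle} $R=(j_-,j_+,X,V)$ consists of integers $0\le j_-\le j_+\le J$, a cube $X\subset\R^m$ of side $s\le1$, and a cube $V\subset\R^m$ whose side $w$ is a power of two. Let $t_-=8j_-h_0$, and let $v_R$ be the center of $V$. The \emph{lines} of $R$ form the set $L(R)$ of lines with velocity in $V$ and position in $X$ at time $t_-$. The \emph{faces} and the \emph{drop} of $R$ are
\[
\Phi_j=\{(t,a+(t-t_-)v_R)\in H_j:a\in X\},\qquad\Delta(R)=\dens(A;\Phi_{j_-})-\dens(A;\Phi_{j_+}).
\]
The bundle is \emph{flat} if
\[
u:=8wh_0(j_+-j_-+1)\le\Lambda^{-5}s.
\]

Suppose that the conclusion of the proposition fails. Let $\delta'$ be the largest power of two not exceeding $\delta/(16m)$, and let $\epsilon_1=\epsilon/\delta'^m$. By averaging, some cube $V\subset[-\delta',\delta']^m$ of side $\Lambda^{-6}$ is such that at most a proportion $\epsilon_1$ of $Q_0\times V$ lies outside $G$. The bundle $R_0=(0,J,Q_0,V)$ is flat. Its faces are shifted from $Q_0$ by at most $2\delta'$, so $\Delta(R_0)\ge3\delta/4$. Let $B=L(R_0)\setminus G$ be its set of \emph{blocked} lines.

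Fix a smooth function $\psi$ on $\R^m$, supported in the unit ball, with integral zero, and with $|\hat\psi|$ bounded below on some dyadic annulus. The Laplacian of a bump function will do. Put $\psi_i(a)=2^{im}\psi(2^ia)$. With convolution taken in the variable $a$ only, define
\[
\beta(R)=\avg_{L(R)}1_B,\qquad e_i(R)=\avg_{L(R)}|\psi_i*1_B|^2,\qquad E(R)=\sum_{i\in I(R)}\sqrt{e_i(R)},
\]
where $I(R)=\{i\le2N:\ 2^{-i}\le2\Lambda^{-3}s\}$. Each $e_i(R)$ is at most $C$. Plancherel's theorem gives $\sum_ie_i(R_0)\le C\epsilon_1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:root}
\beta(R_0)\le\epsilon_1,\qquad E(R_0)\le C\sqrt{\epsilon_1N}.
\end{equation}

\begin{lemma}[Splitting]\label{lem:split}
There is $c_0=c_0(d,\delta)>0$ with the following property. Let $R$ be a flat bundle with $L(R)\subset L(R_0)$, $w\ge\Lambda^{-8K-6}$, $\Delta(R)\ge\delta/2$ and $\beta(R)\le c_0$. Then there are finitely many flat bundles $R'$, with velocity cubes of side $\Lambda^{-8}w$ and pairwise disjoint line sets $L(R')\subset L(R)$, such that
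\[
\sum_{R'}p(R')\Delta(R')\ge\Delta(R)-CN^{-7},\qquad\sum_{R'}p(R')E(R')\le E(R)-c_0,
\]
where $p(R')=|L(R')|/|L(R)|$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let
\[
\Psi(R)=\Delta(R)-\frac{\beta(R)}{c_0}-\frac{2E(R)}{c_0K}\le1.
\]
By \eqref{eq:root}, $\Psi(R_0)\ge\delta/2$ if $\epsilon$ is small in terms of $d$, $\delta$ and $\alpha$.

If $\Psi(R)\ge\delta/2$, then $\Delta(R)\ge\delta/2$ and $\beta(R)\le c_0$, as Lemma~\ref{lem:split} requires. Disjointness gives $\sum p(R')\le1$ and $\sum p(R')\beta(R')\le\beta(R)$. Therefore
\[
\sum_{R'}p(R')\Psi(R')\ge\Psi(R)+\frac2K-CN^{-7}\ge\Psi(R)+\frac1K>0,
\]
and some $R'$ has $\Psi(R')\ge\Psi(R)+1/K$. Starting from $R_0$, this can be repeated $K$ times. The result is a bundle with $\Psi>1$, which is impossible.
\end{proof}

The rest of the appendix proves Lemma~\ref{lem:split}.

\subsection{Normalization and velocity averaging}

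Apply the map $(t,x)\mapsto(w(t-t_-),\,x-(t-t_-)v_R)$. For each fixed velocity it acts on intercepts by a translation, so $\beta$ and the $e_i$ are unchanged. Now $V$ is the unit cube centered at $0$, and $L(R)=X\times V$. Renumber the layers of $R$ as $0,\dots,J'$. They become
\[
H_j=[8jh,(8j+1)h)\times\R^m,\qquad h=wh_0=2^{-k_1},
\]
and they lie in the slab $0\le t<u$. By \eqref{eq:nu}, the volume threshold in the closure rule is at most $h^d/(2\Lambda)$, and $k_1+b\le2N$.

Let $\rho=2^{-k_0}\in[\Lambda^{-4}s,2\Lambda^{-4}s)$. Flatness gives $\rho\ge\Lambda u\ge8\Lambda h$. For $k_0\le k\le k_1$, let $\Dy_k$ be the family of dyadic cubes of side $2^{-k}$ in $[0,\rho)\times\R^m$. Let $F=1_{B\cap L(R)}$, and let
\[
f(t,x)=\int_VF(x-tv,v)\,dv
\]
be the measure of the blocked velocities at $(t,x)$. Write $f_Q=\avg_Qf$ and $\osc(Q)^2=\avg_Q|f-f_Q|^2$. The following is a localized form of the averaging lemma of \citet{GLPS88}.

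\begin{lemma}\label{lem:avg}
For $k_0\le k\le k_1$,
\[
\sum_{Q\in\Dy_k}2^{-km}\osc(Q)^2\le Cs^m\sigma_k^2,\qquad\text{where}\quad\sigma_k=\Lambda^{-1/2}+\sum_{|i-k|\le b}2^{-|i-k|/2}\sqrt{e_i(R)}\le C.
\]
\end{lemma}

\begin{proof}
The Fourier transform of $f$ in $x$ is $\hat f(t,\xi)=\int_Ve^{-2\pi\mathrm{i}t\xi\cdot v}\hat F(\xi,v)\,dv$. Apply Plancherel's theorem in the component of $v$ along $\xi$, and the Cauchy--Schwarz inequality in the other components. This gives
\[
\int_\R|\hat f(t,\xi)|^2dt\le\frac C{|\xi|}\int_V|\hat F(\xi,v)|^2dv.
\]
For $z=(z_0,z')$, the difference $f(\cdot+z)-f$ is obtained in the same way from $F(a+z'-z_0v,v)-F(a,v)$. The transform of this function is bounded by $C\min\{1,|z||\xi|\}|\hat F|$. So, for $|z|\le2^{-k}$,
\begin{align*}
2^k\|f(\cdot+z)-f\|_2^2&\le C\iint\min\Big\{\frac{|\xi|}{2^k},\frac{2^k}{|\xi|}\Big\}|\hat F|^2\,dv\,d\xi\\
&\le C\sum_{i\in\mathbb Z}2^{-|i-k|}\|\psi_i*F\|_2^2.
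\end{align*}
Since $\osc(Q)^2\le\avg_{p,q\in Q}|f(p)-f(q)|^2$, the sum in the lemma is at most $C$ times the supremum of the left side over these $z$.

If $|i-k|\le b$, then $2^{-i}\le2\Lambda^{-3}s$. Except within $2^{-i}$ of $\partial X$, the function $\psi_i*F$ equals $\psi_i*1_B$ on $L(R)$ and vanishes elsewhere. Hence $\|\psi_i*F\|_2^2\le s^m(e_i(R)+C\Lambda^{-3})$. For the other $i$, the bound $\|\psi_i*F\|_2^2\le Cs^m$ gives a total contribution of at most $Cs^m/\Lambda$.
\end{proof}

\subsection{Stopping cubes}

Let $\kappa=9^{-m}\delta/8$. Give $Q\in\Dy_k$ the weight $\mu(Q)=2^d\osc(Q)$, increased by $f_Q$ if $k=k_0$. Call $Q$ \emph{active} if $\mu(Q)\ge\kappa^2/(4N)$. The \emph{stopping cubes} are the maximal cubes $Q\in\bigcup_k\Dy_k$ such that the active cubes containing $Q$ have total weight at least $\kappa^2/2$.

\begin{lemma}\label{lem:stop}
The stopping cubes have the following properties.
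\begin{itemize}
\item[(i)] Every $Q\in\Dy_{k_1}$ with $f_Q>\kappa^2$ lies in a stopping cube.
\item[(ii)] The sum of $\side(Q)^m$ over the stopping cubes is at most $CN^3s^m$.
\item[(iii)] Let $v\in V$ and $M\le k_1$. Consider the $a\in X$ for which the line $(a,v)$ passes within $\side(Q)$ of some stopping cube $Q$ of side at least $2^{-M}$. Their measure is at most $C_2s^m\big(\beta(R)+\sum_{k=k_0}^M\sigma_k\big)$, where $C_2=C_2(d,\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
By telescoping, $f_Q$ is at most the total weight of the cubes containing $Q$. There are at most $2N$ of these, so the inactive ones contribute at most $\kappa^2/2$. This proves (i).

Stopping cubes are active, by maximality. For each $k>k_0$, Lemma~\ref{lem:avg} bounds the sum of $\side(Q)^m$ over the active cubes of $\Dy_k$ by $CN^2s^m$. The cubes of $\Dy_{k_0}$ on which $f$ is not identically zero contribute at most $Cs^m$. This proves (ii).

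Let $\mu_k(a)$ be the largest weight of a cube of $\Dy_k$ within $2^{-k}$ of the line $(a,v)$. Each cube is this close to the line for a set of $a$ of measure at most $C2^{-km}$. By Lemma~\ref{lem:avg} and the Cauchy--Schwarz inequality, $\int_X\mu_k\le Cs^m\sigma_k$ for $k>k_0$. For $k=k_0$ there is the additional term $C\sum_{Q\in\Dy_{k_0}}\rho^mf_Q=Cs^m\beta(R)$. The lines in (iii) satisfy $\sum_{k\le M}\mu_k(a)\ge\kappa^2/2$, so Markov's inequality completes the proof.
\end{proof}

\subsection{A drop requires energy}

Let $X_1$ and $X_2$ be the unions of the dyadic cubes of side $\rho$ at distance at least $\rho$ and $3\rho$, respectively, from $\R^m\setminus X$. Then $|X\setminus X_2|\le C\Lambda^{-4}s^m$.

A \emph{site} is a cube of $\Dy_{k_1}$ contained in $H_j\cap(\R\times X_1)$ for some $0\le j\le J'$. Its \emph{successors} are the sites of the next layer whose spatial position is shifted by $he$, with $e\in\{-1,0,1\}^m$. A site is \emph{covered} if it lies in a stopping cube. Let $D=\{f>\kappa\}$. An uncovered site $Q$ has $f_Q\le\kappa^2$, and hence
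\begin{equation}\label{eq:D}
\dens(D;Q)\le\min\{\kappa,\ 4\osc(Q)^2/\kappa^2\}.
\end{equation}

\begin{lemma}\label{lem:spread}
Let $Q'$ be a successor of $Q$.
\begin{itemize}
\item[(i)] If $\dens(A;Q)\ge1/2$, then $Q'\setminus D\subset A$.
\item[(ii)] If $\dens(A\setminus D;Q)\ge1/\Lambda$, then $\dens(A;Q')\ge1-\delta/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Points of $Q$ and $Q'$ differ by between $7h$ and $9h$ in time, and by at most $2h$ in space. So the lines joining them belong to $L(R)$. A point outside $D$, in either site, is joined by blocked lines to at most a proportion $9^m\kappa=\delta/8$ of the other site.

In (i), each point of $Q'\setminus D$ is thus joined by lines of $G$ to a subset of $A\cap Q$ of volume at least $h^d/4$. In (ii), by Markov's inequality, all but a proportion $\delta/4$ of the points of $Q'$ are joined by lines of $G$ to at least half of $(A\setminus D)\cap Q$. In both cases the closure rule applies.
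\end{proof}

Consider a column of sites, one in each layer at the same spatial position, none of them covered. If $A$ has density at least $2\kappa$ in the first, then \eqref{eq:D} and Lemma~\ref{lem:spread}(ii) show inductively that it has density at least $1-\delta/4$ in all the others. Whether or not this holds, the density falls by at most $\delta/4$ from the first site to the last.

Since $\Delta(R)\ge\delta/2$, the columns that contain a covered site fill at least a proportion $\delta/5$ of $X$. Require $c_0\le\delta/(10C_2)$. Lemma~\ref{lem:stop}(iii) with $v=0$ then gives $C_2\sum_{k=k_0}^{k_1}\sigma_k\ge\delta/10$.

Let $M\le k_1$ be the least index with $C_2\sum_{k=k_0}^M\sigma_k\ge\delta/10$. By the definition of $\sigma_k$, and since $N\Lambda^{-1/2}\to0$, the constant $c_0$ can be fixed so that
\begin{equation}\label{eq:energy}
\sum_{i=k_0-b}^{M+b}\sqrt{e_i(R)}\ge2c_0 .
\end{equation}
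All indices in this sum belong to $I(R)$. By the minimality of $M$,
\begin{equation}\label{eq:quarter}
C_2\Big(\beta(R)+\sum_{k=k_0}^{M-1}\sigma_k\Big)\le\frac14 .
\end{equation}

\subsection{The boundary of $A$ has small area}

Define $\omega_j:\R^m\to\{0,1\}$ to be $1$ on the spatial projections of the uncovered sites of layer $j$ in which $A$ has density at least $1/2$, and $0$ elsewhere. On the projection of any site $Q$ of layer $j$, define
\[
\eta_j=\max\Big\{0,\ \avg_Q|1_A-\omega_j|-\frac1\Lambda\Big\}\le1.
\]

\begin{lemma}\label{lem:perimeter}
One has $h\sum_j\TV(\omega_j)\le CN^3s^m$. Moreover, the sum of $h^m\eta_j$ over all uncovered sites is at most $CN^3s^m$.
\end{lemma}

\begin{proof}
Fix $e\in\{-1,0,1\}^m$. By Lemma~\ref{lem:spread}(i) and \eqref{eq:D}, the inequality $\omega_j(a)>\omega_{j+1}(a+he)$ can hold only if the corresponding step leaves $X_1$ or enters a stopping cube from outside. At most $C(s/h)^m$ steps leave $X_1$, and at most $C(\side(Q)/h)^m$ steps enter a given stopping cube $Q$.

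By Lemma~\ref{lem:stop}(ii), the positive parts of $\omega_j(a)-\omega_{j+1}(a+he)$ have total integral at most $CN^3s^m$. The signed integrals telescope to $\int\omega_0-\int\omega_{J'}$, which is at most $s^m$ in absolute value. Hence
\begin{equation}\label{eq:changes}
\sum_{j<J'}\int|\omega_j(a)-\omega_{j+1}(a+he)|\,da\le CN^3s^m.
\end{equation}
Compare $e=0$ with each coordinate vector $e$, and bound layer $0$ trivially. This gives $\sum_j\int|\omega_j(a+he)-\omega_j(a)|\,da\le CN^3s^m$. The first claim follows because $\omega_j$ is constant on the cubes of the grid of side $h$.

Call an uncovered site \emph{regular} if the sites directly before and after it exist, are uncovered, and have the same value of $\omega$ as it has. By \eqref{eq:changes} and Lemma~\ref{lem:stop}(ii), at most $CN^3(s/h)^m$ uncovered sites are not regular.

Let $Q$ be regular. If $\omega=1$ on $Q$, then Lemma~\ref{lem:spread}(i), applied to the preceding site, gives $Q\setminus D\subset A$. If $\omega=0$, then $A$ has density less than $1/2$ in the following site, so $\dens(A\setminus D;Q)<1/\Lambda$ by Lemma~\ref{lem:spread}(ii). In both cases $\eta_j\le\dens(D;Q)$. The second claim now follows from \eqref{eq:D} and Lemma~\ref{lem:avg} with $k=k_1$.
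\end{proof}

\subsection{Choosing where each line leaves $A$}

A line may leave $A$ many times. One exit has to be selected in a way that is stable under translation of the line. For $p=(p_0,\dots,p_{J'})\in[0,1]^{J'+1}$ and $\theta\in(0,1)$, let $\tau_\theta(p)$ be the largest $i\in\{0,\dots,J'+1\}$ that maximizes $\sum_{j<i}(p_j-\theta)$. These indices describe the level sets of the monotone regression of $p$. The next lemma is its known contraction property, proved by the argument of \citet{CT80}.

\begin{lemma}\label{lem:iso}
For all $p$ and $q$, $\ \int_0^1|\tau_\theta(p)-\tau_\theta(q)|\,d\theta\le\sum_j|p_j-q_j|$.
\end{lemma}

\begin{proof}
The maximal partial sum is a convex, piecewise linear function of $\theta$, with derivative $-\tau_\theta(p)$ almost everywhere. It equals $\sum_jp_j$ at $\theta=0$ and $0$ at $\theta=1$. So $\int_0^1\tau_\theta(p)\,d\theta=\sum_jp_j$. Also, $\tau_\theta$ is nondecreasing in each $p_j$. Hence $|\tau_\theta(p)-\tau_\theta(q)|\le\tau_\theta(p\vee q)-\tau_\theta(p\wedge q)$, and integration gives the claim.
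\end{proof}

Partition $V$ into cubes $V'$ of side $\Lambda^{-8}$. The following is done separately for each $V'$. Let $v$ be its center, and put $\omega_j^v(a)=\omega_j(a+8jhv)$ and $\eta_j^v(a)=\eta_j(a+8jhv)$.

The \emph{tube} of a cube $Y\subset X_2$ is $\{(t,a+tv):0\le t<u,\ a\in Y\}$. It lies in $\R\times X_1$. Partition $X_2$ into the maximal dyadic cubes $Y$, of side between $\Lambda h$ and $\rho$, such that either $\side(Y)=\Lambda h$, or the tube of $Y$ meets a stopping cube of side at least $\side(Y)$. By maximality, every stopping cube that meets the tube of $Y$ has side at most $\side(Y)$.

For $a\in Y$, define
\[
\err_j(a)=\avg_{a'\in Y}\big(|\omega_j^v(a')-\omega_j^v(a)|+\eta_j^v(a')\big).
\]
Let $d_j(Y)$ be the density of $A$ in $H_j\cap(\R\times(Y+8jhv))$. Sites cut by the boundary of this set make up a proportion at most $C/\Lambda$ of it. So
\begin{equation}\label{eq:face}
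|d_j(Y)-\omega_j^v(a)|\le\err_j(a)+C/\Lambda .
\end{equation}
Moreover,
\begin{equation}\label{eq:err}
\sum_Y\frac h{\side(Y)}\int_Y\sum_j\err_j(a)\,da\le CN^3s^m.
\end{equation}
Indeed, the terms involving $\omega$ are bounded by Lemmas~\ref{lem:bv}(i) and~\ref{lem:perimeter}. The terms involving $\eta$ on uncovered sites are bounded by Lemma~\ref{lem:perimeter}. A stopping cube $Q$ meets at most $\side(Q)/h$ layers, and it contributes only to cubes $Y$ with $\side(Y)\ge\side(Q)$. Its total contribution is therefore at most $\side(Q)^m$, and Lemma~\ref{lem:stop}(ii) applies.

Let $\tau(a)=\tau_\theta(\omega_0^v(a),\dots,\omega_{J'}^v(a))$. For every $\theta$, this function has bounded support and is constant on the cells of the common refinement of the shifted grids. Apply Lemma~\ref{lem:iso} to the jump across each facet, and then Lemma~\ref{lem:perimeter}. This gives $\int_0^1\TV(h\tau)\,d\theta\le CN^3s^m$. Fix $\theta\in[1/3,2/3]$ with $\TV(h\tau)\le CN^3s^m$.

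By Lemma~\ref{lem:bv}(ii) and \eqref{eq:err}, there is a set of measure at most $CN^3s^m/\Lambda\le CN^{-7}s^m$ outside which
\begin{equation}\label{eq:good}
h\tau\text{ is $\Lambda$-Lipschitz}\qquad\text{and}\qquad\sum_j\err_j(a)\le\frac{\Lambda\side(Y)}h\quad\text{for }a\in Y.
\end{equation}
Keep the cubes $Y$ that contain a point outside this set, and choose one such point $a_Y$ in each. The kept cubes fill all but a proportion $CN^{-7}$ of $X$.

\subsection{The new bundles}

For a kept cube $Y$, let $\tau=\tau(a_Y)$ and $P=\Lambda^2\side(Y)/h$. Two layers $j'_-$ and $j'_+$ are chosen as follows.
\begin{itemize}
\item If $\tau<P$, put $j'_-=0$. Otherwise, since $\tau$ maximizes the partial sums, at least $P/3$ of the indices $j\in[\tau-P,\tau)$ have $\omega_j^v(a_Y)=1$. By \eqref{eq:good}, one of them has $\err_j(a_Y)\le3/\Lambda$. Call it $j'_-$.
\item If $\tau+P>J'+1$, put $j'_+=J'$. Otherwise, choose in the same way $j'_+\in[\tau,\tau+P)$ with $\omega_{j'_+}^v(a_Y)=0$ and $\err_{j'_+}(a_Y)\le3/\Lambda$.
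\end{itemize}
Then $j'_-\le j'_+$, and both are within $P$ of $\tau$. Let $Y^-$ be the cube concentric with $Y$, of side $(1-1/\Lambda)\side(Y)$. The new bundle is
\[
R'=(j'_-,\ j'_+,\ Y^-+8j'_-hv,\ V'),
\]
read in the normalized coordinates. It is flat, because $8h\Lambda^{-8}(2P+1)\le24\Lambda^{-6}\side(Y)$. Its lines belong to $L(R)$, because $Y\subset X_2$. Three properties remain to be checked.

\paragraph{Disjointness.} Bundles with different $V'$ share no line. Suppose that one line belongs to the bundles of two cubes $Y_1\ne Y_2$ with the same $V'$. Let $t_i$ be the starting times of these bundles, and let $a_i+t_iv$, with $a_i\in Y_i^-$, be the positions of the line at these times. Then
\[
|a_1-a_2|\le\Lambda^{-8}|t_1-t_2|.
\]
If $\ell$ is the larger of the sides of $Y_1$ and $Y_2$, then $|a_1-a_2|\ge\ell/(2\Lambda)>0$. The Lipschitz bound in \eqref{eq:good} gives
\[
|t_1-t_2|\le8\Lambda(|a_1-a_2|+2\ell)+16\Lambda^2\ell\le C\Lambda^3|a_1-a_2|.
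\]
The two displayed inequalities are incompatible.

\paragraph{The drop is preserved.} By \eqref{eq:face} and the choice of the layers,
\[
d_{j'_-}(Y)\ge d_0(Y)-C/\Lambda,\qquad d_{j'_+}(Y)\le d_{J'}(Y)+C/\Lambda.
\]
The faces of $R'$ differ from the sets defining $d_j(Y)$ by a proportion at most $C/\Lambda$. So $\Delta(R')\ge d_0(Y)-d_{J'}(Y)-C/\Lambda$. The kept cubes are disjoint and fill all but a proportion $CN^{-7}$ of $X$, and the same holds for their translates by $8J'hv$. Summing over $Y$ and averaging over $V'$ gives
\[
\sum_{R'}p(R')\Delta(R')\ge\Delta(R)-CN^{-7}.
\]

\paragraph{The energy decreases.} Each $I(R')$ is contained in $I(R)$. Let $q_i\le1$ be the sum of $p(R')$ over the bundles with $i\in I(R')$. By disjointness and the Cauchy--Schwarz inequality,
\[
\sum_{R'}p(R')E(R')\le\sum_{i\in I(R)}\sqrt{q_i\,e_i(R)}.
\]
Suppose that $i\le M+b$ and $i\in I(R')$. Then
\[
\side(Y)\ge\tfrac12\Lambda^32^{-i}>\Lambda2^{-M}\ge\Lambda h .
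\]
So the tube of $Y$ meets a stopping cube $Q$ with $\side(Q)\ge\side(Y)\ge2^{-(M-1)}$, and every line $(a,v)$ with $a\in Y$ passes within $\side(Q)$ of $Q$. By Lemma~\ref{lem:stop}(iii) and \eqref{eq:quarter}, such cubes $Y$ fill at most a quarter of $X$, for each $V'$. Hence $q_i\le1/4$ for $i\le M+b$. Together with \eqref{eq:energy}, this gives
\[
\sum_{R'}p(R')E(R')\le E(R)-\frac12\sum_{i=k_0-b}^{M+b}\sqrt{e_i(R)}\le E(R)-c_0.
\]
This completes the proof of Lemma~\ref{lem:split}, and with it those of Proposition~\ref{prop:main} and Theorem~\ref{thm:pos}. \qed

\end{document}
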